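\documentclass[pre,onecolumn,notitlepage,floatfix]{revtex4-1}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\XA}{\mathcal{X}}
\newcommand{\YA}{\mathcal{Y}}
\newcommand{\Coef}{\mathcal{C}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eM}{\mbox{$\epsilon$-machine}}
\newcommand{\eMs}{\mbox{$\epsilon$-machines}}
\newcommand{\eT}{\mbox{$\epsilon$-transducer}}
\newcommand{\eTs}{\mbox{$\epsilon$-transducers}}

\begin{document}

\title{Separating Instrument from System:\\
Blind identification of generic finite-state channels\\
with a spare output symbol and a rich input}
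\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A time series recorded through a measuring device mixes the structure of the
system with that of the device. We give conditions under which the
distribution of the record alone separates the two. The device is an unknown
noisy finite-state channel of given size, with at least one more output symbol
than input symbols and with parameters off the zero set of a polynomial. The
system is an unknown ergodic process. It obeys no model, but it must be
\emph{rich}: its words of a certain length must be linearly independent as
functions of their contexts. Almost every Markov chain of high enough order
qualifies, as do power-law Ising chains. For generic channels of a given Markov
order $r\geq1$, the output then determines both the channel's \eT\ and the
system's \eM, up to the names of the input symbols. For generic channels with a
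given number of hidden states, it determines channel and system up to a change
of state basis and one unavoidable memoryless linear recoding. If the system is
rich at all lengths, the true decomposition is also the smallest. The spare
symbol is necessary, though a second independent sensor can supply it. Finally,
almost every \emph{known} channel with at least twice as many output as input
symbols distinguishes all stationary inputs.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

No one observes a system directly. What reaches the observer has passed through
a detector that adds noise and has a memory of its own. Computational mechanics
assigns a canonical model, the \eM, to the resulting record
\cite{Crut89,Shal01}. That model, however, describes system and detector
together. How much of the structure in it belongs to nature?

Barnett and Crutchfield made the question precise when they developed the \eT,
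the canonical model of a channel \cite{Barn15}. They asked whether an observed
process has a natural, optimal decomposition into a hidden process followed by
an instrument. They also asked when one can see past a given instrument to the
system behind it. The first question looks hopeless, since any record can be
attributed entirely to the system, or entirely to an instrument that ignores
its input. The usual remedies are to calibrate the instrument on a known signal
or to assume that the system is Markov and the noise memoryless.

We show that neither remedy is needed. Suppose that a finite-state instrument
has more output symbols than input symbols and has generic parameters. Suppose
that the system is ergodic and satisfies a rank condition, which we call
richness. Then the output process has essentially one decomposition with an
instrument of the true size (Theorem~\ref{thm:main}). The competing
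decompositions may use any stationary system and any instrument of that size,
generic or not. Among channels of a given Markov order $r\geq1$, the only
ambiguity is the naming of the input symbols. For systems rich at all lengths
there is no smaller decomposition, so that parsimony selects the true one.

The reason is that a spare symbol forces linear relations among the
probabilities of output words, and these hold whatever the input. A rich system
adds no relations of its own. The relations seen in the output therefore belong
to the instrument. The work lies in showing that they determine it. We attach
an algebra to each instrument and prove, under an invertibility condition, that
its normalized dimension converges to an integer (Theorem~\ref{thm:growth}).
One spare symbol generically makes this integer as large as possible. In that
case the instrument's internal states and input symbols can be reconstructed
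from the algebra (Theorem~\ref{thm:unique}).

We first define systems and instruments, delimit what can be separated, and
state the main result. We then develop the algebra and determine which
instruments have the required property. With this we treat known instruments
and then unknown ones. We close with examples. Comparison with earlier work is
easier once the definitions are available, and so it appears in
Sec.~\ref{sec:discussion}.

\section{Systems and Instruments}

\subsection{Rich Processes}

A \emph{system} is a stationary process $X=\ldots X_{-1}X_0X_1\ldots$ over a
finite alphabet $\XA$ of $q\geq2$ symbols. We write $X_{i:j}=X_i\ldots X_{j-1}$
and $\Prob(x)$ for the probability of a word $x$.

\begin{definition}
A system is \emph{$L$-rich} if $f=0$ is the only function $f:\XA^L\to\RR$ such
that:
\begin{align*}
\sum_{x\in\XA^L}f(x)\,\Prob(uxv)=0\quad\text{for all finite words } u,v ~.
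\end{align*}
It is \emph{rich} if it is $L$-rich for every $L$.
\end{definition}

In words, the conditional distributions of a length-$L$ block, given its
possible surroundings, span $\RR^{\XA^L}$. An $L$-rich system is $L'$-rich for
$L'\leq L$, as one sees by padding $f$ with variables on which it does not
depend. It also gives every word of length $L$ positive probability.

\subsection{Example Systems}

\begin{Prop}[Richness]
\label{prop:rich}
(a) Almost every Markov chain of order $K\geq L$ is ergodic and $L$-rich.
(b) Rich ergodic processes form a dense $G_\delta$ subset of the stationary
processes on $\XA$, in the weak topology.
(c) The Gibbs state of the Ising chain with energy
$-\beta\sum_{i<j}(j-i)^{-s}x_ix_j$, where $x_i=\pm1$, $\beta\neq0$, and $s>2$,
is ergodic and rich.
\end{Prop}

\begin{proof}
(a) The determinant of the matrix $\Prob(X_{0:K}=x\,|\,X_{-K:0}=u)$ is a
polynomial in the transition probabilities. It equals $1$ for the rule
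$X_t=X_{t-K}$, so it is nonzero almost everywhere. A chain with positive
transition probabilities and nonzero determinant is ergodic and $K$-rich.

(b) $L$-richness is the nonvanishing of some finite minor, so it is an open
condition. Every stationary process is a limit of positive Markov chains of
increasing order, so the condition is dense by (a). The ergodic processes are a
dense $G_\delta$ \cite{Part61}. Apply Baire's theorem.

(c) The Gibbs state is unique \cite{Ruel68}, hence stationary and ergodic. It
has full support, and the conditional law of $X_{0:L}$ is continuous in the
configuration $\eta$ outside the block. So, if $f$ satisfies the equations in
the definition, then $\sum_xf(x)e^{-H(x|\eta)}=0$ for \emph{every} $\eta$, where
$H(x|\eta)$ is the energy of the terms that meet the block. Take $\eta=-1$
except at the sites $-d$, with $d$ in a finite set $\Lambda$ of positive
integers. This gives:
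\begin{align*}
\sum_xg(x)\prod_{d\in\Lambda}\chi_d(x)=0~,\qquad
\chi_d(x)=\exp\Big(2\beta\sum_{i=0}^{L-1}x_i(d+i)^{-s}\Big)~,
\end{align*}
where $g$ is $f$ times a positive function independent of $\Lambda$. If
$x\neq x'$, then $\chi_d(x)\neq\chi_d(x')$ for all large $d$. Indeed, the
expansion of $\sum_i(x_i-x_i')(1+i/d)^{-s}$ in powers of $1/d$ has coefficients
$\binom{-s}{j}\sum_i(x_i-x_i')i^j$, and by Vandermonde's determinant these do
not all vanish. Fix $x$ and choose distinct large integers $d(x')$ for the words
$x'\neq x$. The function $\prod_{x'\neq x}(\chi_{d(x')}-\chi_{d(x')}(x'))$ is a
combination of the products above and is nonzero exactly at $x$. Hence
$g(x)=0$.
\end{proof}

\subsection{Instruments and Explanations}

An instrument may have two kinds of memory: hidden states, and a window of
recent inputs and outputs. Let $\YA$ be an output alphabet of $p$ symbols.

\begin{definition}
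An \emph{instrument} $T$ with $m\geq1$ hidden states and \emph{window}
$r\geq0$ is a family of nonnegative $m\times m$ matrices $T^{(y|x,c)}$, indexed
by $y\in\YA$, $x\in\XA^{r+1}$, and $c\in\YA^r$, such that each
$\sum_yT^{(y|x,c)}$ is row stochastic. Its \emph{type} is $(q,p,m,r)$. A
\emph{run} of $T$ on a system $X$ is a stationary process $(X_t,Y_t,S_t)$ with:
\begin{align}
\Prob\big(Y_t=y,S_{t+1}=s\,\big|\,X_{-\infty:\infty},Y_{-\infty:t},
S_{-\infty:t+1}\big)=T^{(y|X_{t-r:t+1},Y_{t-r:t})}_{S_t\,s} ~.
\label{eq:run}
\end{align}
The pair $(T,X)$ \emph{explains} the output process $Y$ of any such run.
\end{definition}

Instruments with $r=0$ are the general $m$-state transducers, unifilar or not.
Every instrument can be written in this form by storing its window in its
state. Instruments with $m=1$ are the channels of Markov order at most $r$
\cite{Barn15}. They allow feedforward and feedback, and they have finite \eTs.

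Runs always exist: start the instrument at time $0$, average over shifts, and
take a weak limit point. If all entries of $T$ are positive, each step has a
fixed chance of producing a prescribed output and state regardless of the past.
Coupling from the past then shows that the run is unique, and that it is a
stationary function of $X$ and an independent IID sequence. In particular, it
is ergodic if $X$ is.

The instruments of one type form a product of simplices. A property is
\emph{generic} if it holds off the zero set of a polynomial that does not vanish
identically on this product. It then holds on an open dense set of full
Lebesgue measure.

A \emph{sensor pair} is an instrument $T_1\otimes T_2$, where $T_i$ has type
$(q,q,m_i,r)$. The two sensors read the same input and act independently, each
seeing only its own past outputs. The pair has type $(q,q^2,m_1m_2,r)$.
Genericity of a pair refers to the parameters of $T_1$ and $T_2$.

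\subsection{Limits to Separation}
\label{sec:limits}

Three observations fix the form of any separation theorem.

First, a spare symbol is needed. If $p\leq q$, then $Y$ is itself a process on
at most $q$ symbols. It is explained by a noiseless, memoryless instrument, and
so no memory can be attributed to the device. If $p<q$, even a known instrument
confuses some ergodic inputs; see App.~\ref{app:opaque}.

Second, some condition on the system is needed. If $X$ is IID and $r=0$, the
instrument $\sum_x\Prob(x)T^{(y|x)}$, which ignores its input, explains $Y$
together with any system at all.

Third, when $r=0$ memoryless noise can be moved across the boundary. If $T$ is
positive and $G$ is a stochastic matrix close to the identity, then $T$ is the
memoryless channel $G$ followed by another $m$-state instrument. One may count
$G$ as part of the system. One may also change the basis of the hidden states.

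For a word $w$ of length at least $r$, let $w^-$ and $w^+$ be its first and last
$r$ symbols.

\begin{definition}
Two explanations $(T,X)$ and $(T',X')$ of the same type are \emph{equivalent}
in the following cases.
\begin{enumerate}
\item If $r=0$: there are invertible real matrices $G$ and $P$, with unit row
sums, such that for all $n$:
\begin{align*}
T^{(y|x)}=\sum_{x'}G_{xx'}\,P^{-1}T'^{(y|x')}P~,\qquad
\Prob(X'_{0:n}=x')=\sum_{x\in\XA^n}\Prob(X_{0:n}=x)\prod_tG_{x_tx_t'}~.
\end{align*}
\item If $r\geq1$: after renaming the input symbols of $(T',X')$, the processes
$X'$ and $X$ have the same law, and there are invertible $m\times m$ matrices
$P_{\sigma,c}$, with unit row sums, such that:
\begin{align*}
T^{(y|x,c)}=P_{x^-,c}^{-1}\,T'^{(y|x,c)}\,P_{x^+,(cy)^+}~.
\end{align*}
\end{enumerate}
\end{definition}

For $m=1$ and $r\geq1$, equivalent explanations are \emph{identical} up to the
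names of the input symbols. In particular, they have the same \eT\ and the same
\eM.

\subsection{The Separation Theorem}

\begin{theorem}[Separation]
\label{thm:main}
Fix a type $(q,p,m,r)$ with $p>q\geq2$. There is an integer $L$ such that a
generic instrument $T$ of this type has the following properties. Let $X$ be
ergodic and let $(T,X)$ explain $Y$.
\begin{enumerate}
\item If $X$ is $L$-rich, every explanation of $Y$ of the same type is
equivalent to $(T,X)$.
\item If $X$ is rich, no explanation of $Y$ has fewer than $q$ input symbols,
and none with $q$ input symbols and window $r$ has fewer than $m$ hidden states.
\end{enumerate}
The same holds for a generic sensor pair with given $q$, $m_1$, $m_2$, and $r$.
\end{theorem}

The exceptional set of instruments does not depend on $X$. The proof is
completed in Sec.~\ref{sec:separation}.

\section{The Algebra of an Instrument}

Fix a type and put $k=mp^r$. We index the rows and columns of $k\times k$
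matrices by pairs $(c,s)$, where $c\in\YA^r$ and $s$ is a hidden state. Matrix
units are written $e_{ij}$, and $\one$ is the column of ones.

Let $B_n$ be the space of all functions from $\XA^{n+r}$ to real $k\times k$
matrices. For $b\in B_n$ and $b'\in B_j$ define $bb'\in B_{n+j}$ by:
\begin{align*}
(bb')(u\sigma v)=b(u\sigma)\,b'(\sigma v)~,\qquad |u|=n,~|\sigma|=r,~|v|=j~.
\end{align*}
This makes $B=\bigoplus_nB_n$ a graded associative algebra. Write $E=B_0$ and
$D=\dim E=k^2q^r$, so that $\dim B_n=Dq^n$. On a first reading one may take
$r=0$. Then $E$ is the algebra of $m\times m$ matrices, and $B$ consists of
matrix polynomials in $q$ noncommuting variables.

A product of subspaces means the span of the products of their elements. A
\emph{scalar} is a real function of words times the identity matrix. For a word
$u$ of length $j$, the scalars $\ell_u,\rho_u\in B_j$ indicate that the argument
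begins, respectively ends, with $u$. Thus:
\begin{align}
B_{n+j}=\bigoplus_{|u|=j}\ell_uB_n=\bigoplus_{|u|=j}B_n\rho_u ~,
\label{eq:free}
\end{align}
and each summand is a copy of $B_n$.

Let $W_n$ be the space of real functions on $\YA^{n+r}$, with the same
overlapping product. We identify a word with its indicator. For $w=w_{-r:n}$ and
$x=x_{-r:n}$ define:
\begin{align*}
T[w](x)=e_{w^-w^+}\otimes\prod_{t=0}^{n-1}T^{(w_t|x_{t-r:t+1},w_{t-r:t})}~,
\end{align*}
with the factors in time order. Extended linearly, $\omega\mapsto T[\omega]$ is
a unital homomorphism from $W=\bigoplus_nW_n$ to $B$.

\begin{definition}
The \emph{instrument algebra} of $T$ is $A=\bigoplus_nA_n$, where $A_n=T[W_n]$.
Its \emph{defect} at length $n$ is $\Delta_n=\dim B_n-\dim A_n$.
\end{definition}

Note that $A_nA_j=A_{n+j}$ and $B_nB_j=B_{n+j}$. Given a run, write $\mu(f)$ for
the expectation of a function $f$ of input words and $\nu(\omega)$ for that of
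a function $\omega$ of output words. Let $\delta$ be the random unit row vector
at position $(Y_{-r:0},S_0)$, and put
$\lambda(b)=\Ex[\delta\,b(X_{-r:n})\one]$ for $b\in B_n$. Iterating
Eq.~(\ref{eq:run}) gives:
\begin{align}
\lambda(T[\omega])=\nu(\omega)~,\qquad\text{while}\qquad
\lambda(f)=\mu(f)~\text{ for scalars } f~.
\label{eq:lambda}
\end{align}
In words, $B$ contains the questions one might ask about the input and the
instrument's internal state. The subalgebra $A$ contains those that a finite
stretch of output answers on average.

\section{Resolving Instruments}

\begin{definition}
An integer $N\geq1$ is a \emph{resolution length} for $T$ if
$D^2\Delta_N<q^{N-1}$. An instrument that has one is \emph{resolving}.
\end{definition}

We do not require $A_N=B_N$. Instead, we will find inside $A$ an element next to
which anything in $B$ can be placed without leaving $A$. We must be able to
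cancel this element afterwards. Call a scalar $f\in B_N$ \emph{full} if, for
each $\sigma\in\XA^r$, it is nonzero on some word beginning with $\sigma$ and on
some word ending with $\sigma$. For $r=0$ this just means $f\neq0$.

\begin{Lem}[Cancellation]
\label{lem:cancel}
(a) Every subspace of $B_N$ of codimension less than $q^N$ contains a full
scalar. Let $f$ be one. (b) If $b\in B_j$ is nonzero, so are $fb$ and $bf$.
(c) If $a,a'\in B_{N+j}$ and $af=fa'$, there is a unique $b\in B_j$ with $a=fb$
and $a'=bf$.
\end{Lem}

\begin{proof}
(a) The scalars in the subspace have codimension less than $q^N$ among all
scalars. Those that vanish on all words with a given beginning $\sigma$, or a
given ending $\sigma$, have codimension exactly $q^N$. A real vector space is
not a finite union of proper subspaces.

(b) If $b(x)\neq0$, choose $u$ with $f(ux^-)\neq0$. Then $(fb)(ux)\neq0$. The
other side is symmetric.

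(c) For $|u|=|v|=N$ and $|x|=j+r$ we have $a(ux)f(x^+v)=f(ux^-)a'(xv)$. For each
$x$ choose $v_0$ with $f(x^+v_0)\neq0$ and set $b(x)=a'(xv_0)/f(x^+v_0)$. Then
$a=fb$. So $fbf=fa'$, and (b) gives both $a'=bf$ and uniqueness.
\end{proof}

\begin{Lem}[Conductor]
\label{lem:conductor}
Let $N$ be a resolution length and $J=\{z\in B_N:EzE\subseteq A_N\}$. Then $J$
is a subspace of $A_N$ with codimension at most $D^2\Delta_N$ in $B_N$. It
contains a full scalar, and $BzB\subseteq A$ for every $z\in J$. Moreover, an
instrument is resolving if and only if $\Delta_n=o(q^n)$.
\end{Lem}

\begin{proof}
The space $J$ is defined by the $D^2$ conditions $CzC'\in A_N$, with $C$ and
$C'$ in a basis of $E$. Each has codimension at most $\Delta_N$.
Lemma~\ref{lem:cancel}(a) then provides a full scalar $f\in J$.

By Eq.~(\ref{eq:free}),
$A_N\subseteq A_1B_{N-1}=\bigoplus_{|u|=N-1}A_1E\rho_u$. If $A_1E\neq B_1$, this
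would give $\Delta_N\geq q^{N-1}$. Hence $A_1E=B_1$ and, by induction,
$A_nE=B_n$. Symmetrically, $EA_n=B_n$. Therefore
$B_izB_j=A_iEzEA_j\subseteq A$ for $z\in J$.

If $\Delta_n=o(q^n)$, every large $N$ is a resolution length. Conversely, put
$n_0=N+r$ and mark $j=\lfloor(n+r)/n_0\rfloor$ disjoint blocks of length $n_0$
in a word of length $n+r$. By what was just shown, $A_n$ contains $f$,
evaluated on any one block, times any matrix-valued function of the remaining
symbols. Taking the quotient block by block gives
$\Delta_n\leq Dq^n(1-q^{-n_0})^j$.
\end{proof}

The \emph{relations} of the output process are:
\begin{align*}
\Rel_n=\{\omega\in W_n:\nu(\omega'\omega\omega'')=0
\text{ for all }\omega',\omega''\in W\}~.
\end{align*}
They depend only on $r$ and the law of $Y$.

\begin{Lem}[Relations Belong to the Instrument]
\label{lem:relations}
Let $(T,X)$ explain $Y$ and let $\omega\in W_n$. If $T[\omega]=0$, then
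$\omega\in\Rel_n$. The converse holds if $T$ has resolution length $N$ and $X$
is $(n+2N+r)$-rich.
\end{Lem}

\begin{proof}
The first claim follows from Eq.~(\ref{eq:lambda}). For the converse, let
$\omega\in\Rel_n$ and $b=T[\omega]$, so that $\lambda(aba')=0$ for all
$a,a'\in A$. Take a full scalar $f\in J$ and let $g$ be the $(i,j)$ entry of
$fbf$. As a scalar, $g=\sum_le_{li}\,fbf\,e_{jl}$. For any words $u$ and $v$,
both $\ell_ue_{li}f$ and $fe_{jl}\rho_v$ lie in $A$. Hence:
\begin{align*}
\sum_xg(x)\,\Prob(uxv)=\lambda(\ell_u\,g\,\rho_v)=0~.
\end{align*}
Richness gives $g=0$. Thus $fbf=0$, and $b=0$ by Lemma~\ref{lem:cancel}(b).
\end{proof}

\section{Which Instruments Resolve?}

\subsection{A Finite Criterion}

Call $T$ \emph{regular} if there are $v_0,\ldots,v_{q-1}\in A_1$ with:
\begin{align*}
B_1=\sum_iEv_i=\sum_iv_iE~.
\end{align*}
By counting dimensions, each $b\in B_1$ is then uniquely $\sum_iC_iv_i$ with
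$C_i\in E$. We call the $C_i$ the \emph{coefficients} of $b$.

\begin{definition}
The \emph{coefficient algebra} $\Coef$ of a regular instrument is the smallest
unital subalgebra of $E$ that contains the coefficients of every element of
$A_1$ and that contains, with each $C$, the coefficients of every $v_iC$.
\end{definition}

It is found by linear algebra in dimension $D$, without examining long words.
Nonetheless, it governs them.

\begin{theorem}[Growth]
\label{thm:growth}
For a regular instrument, $q^{-n}\dim A_n$ is nondecreasing and converges to
$\dim\Coef$. In particular, the instrument is resolving if and only if
$\Coef=E$.
\end{theorem}

\begin{proof}
For a sequence $I=i_1\ldots i_n$ write $v_I=v_{i_1}\cdots v_{i_n}$. Regularity
gives $B_{n+1}=\sum_iB_nv_i$ and $B_n=\sum_Iv_IE$. By counting dimensions, both
sums are direct and their summands are copies of $B_n$ and $E$, respectively.

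By definition, $A_1\subseteq\sum_i\Coef v_i$ and
$v_j\Coef\subseteq\sum_i\Coef v_i$. Hence $A_n\subseteq\sum_I\Coef v_I$, and so
$\dim A_n\leq q^n\dim\Coef$ for $n\geq1$. On the other hand,
$A_{n+1}\supseteq\bigoplus_iA_nv_i$, so that the \emph{gain}:
\begin{align*}
g_n=\dim A_{n+1}-q\dim A_n
\end{align*}
is nonnegative. Thus $q^{-n}\dim A_n$ is nondecreasing and bounded, which forces
$g_n=o(q^n)$.

For $b\in B_j$ let $d_n(b)$ be the dimension of the image of $A_nb$ in
$B_{n+j}/A_{n+j}$. Call $b$ \emph{absorbed} if $d_n(b)=o(q^n)$. We have
$d_n(b+b')\leq d_n(b)+d_n(b')$ for elements of equal degree, and
$d_n(bb')\leq d_n(b)+d_{n+j}(b')$. So sums and products of absorbed elements are
absorbed. Every element of $A_j$ is absorbed.

Now let $b=\sum_iC_iv_i\in B_1$. The image of $A_nb$ in:
\begin{align*}
B_{n+1}\Big/\bigoplus_iA_nv_i~\cong~\bigoplus_iB_n/A_n
\end{align*}
has dimension at most $d_n(b)+g_n$. Its projection on the $i$th summand is the
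image of $A_nC_i$. Therefore:
\begin{align}
d_n(C_i)\leq d_n(b)+g_n ~.
\label{eq:gain}
\end{align}
So the coefficients of an absorbed element are absorbed. The absorbed elements
of $E$ thus form an algebra with the closure properties that define $\Coef$,
and so they include $\Coef$. Summing over a basis of $\Coef$ gives
$\dim(A_n\Coef)\leq\dim A_n+o(q^n)$. But $A_n\Coef$ contains
$\bigoplus_Iv_I\Coef$, which has dimension $q^n\dim\Coef$. This proves the
limit, and Lemma~\ref{lem:conductor} gives the last claim.
\end{proof}

This explains the role of the spare symbol. Take $r=0$. If $p=q$, the $v_i$ use
up all of $A_1$, and $\Coef$ has dimension $1$. One more symbol contributes $q$
coefficient matrices, and two matrices suffice to generate all of $E$.

\subsection{One Spare Symbol Suffices}

\begin{theorem}[Genericity]
\label{thm:generic}
For each type with $p>q\geq2$ there is an $N$ that is a resolution length for
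the generic instrument. The same holds for sensor pairs with given $q\geq2$,
$m_1$, $m_2$, and $r$.
\end{theorem}

\begin{proof}
The dimension of $A_N$ is the rank of a matrix whose entries are polynomials in
the parameters. If one instrument in the family has resolution length $N$, some
minor certifies this, and that minor is generically nonzero. So one resolving
example in each family suffices.

\emph{A single instrument.} Let $\XA=\{0,\ldots,q-1\}$ and $\YA=\mathbb{Z}_p$.
For $r\geq1$ put:
\begin{align}
\xi_t=X_t+X_{t-r}\bmod q~,\qquad Y_t=U_t+Y_{t-r}\bmod p~.
\label{eq:xi}
\end{align}
For $r=0$ put $\xi_t=X_t$ and $Y_t=U_t$. Choose distinct numbers
$\alpha(\sigma,s)\in(0,1)$, one for each $\sigma\in\XA^r$ and hidden state $s$.
The instrument sets $U_t=\xi_t$, with one exception: when $\xi_t=0$, it sets
$U_t=p-1$ with probability $\alpha(X_{t-r:t},S_t)$. When $\xi_t=1$, the hidden
state moves according to $M=\frac12(I+\one\one^\top/m)$. Otherwise it stays put.
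Neither $M$ nor $M^{-1}=2I-\one\one^\top/m$ has a zero entry.

Let $v_u\in A_1$ be the sum of $T[w]$ over the words $w\in\YA^{r+1}$ for which
$U=u$. Let $\Pi_u$ be the matrix of the permutation
$(c_1,\ldots,c_r)\mapsto(c_2,\ldots,c_r,c_1+u)$, with $\Pi_u=1$ if $r=0$. For
$i<q$ the element $v_i$ vanishes unless $\xi=i$, and there it equals:
\begin{align*}
\Pi_0\otimes\diag\big(1-\alpha(x^-,\cdot)\big)~~(i=0)~,\qquad
\Pi_1\otimes M~~(i=1)~,\qquad \Pi_i\otimes I~~(i\geq2)~.
\end{align*}
These matrices are invertible. A word $x\in\XA^{r+1}$ is in bijection both with
$(x^-,\xi)$ and with $(x^+,\xi)$. Hence $v_0,\ldots,v_{q-1}$ make the instrument
regular.

We compute $\Coef$. Since $T[c]v_0\in A_1$ for $c\in\YA^r$, it contains each
$e_{cc}\otimes I$. Next, $v_{p-1}=Cv_0$, where:
\begin{align*}
C(\sigma)=\Theta^{-1}\otimes
\diag\Big(\frac{\alpha(\sigma,\cdot)}{1-\alpha(\sigma,\cdot)}\Big)
\end{align*}
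and $\Theta$ adds $1$ to $c_1$. (If $r=0$, then $\Theta=1$.) The element $C^p$
is diagonal and takes a different value for each $(\sigma,s)$. Polynomials in it
give the indicator of each pair $(\sigma,s)$. It follows that $\Coef$ also
contains $\Theta\otimes I$ and each $I\otimes e_{ss}$.

If $C'\in\Coef$ does not depend on $\sigma$, the coefficient of $v_1C'$ is the
conjugate of $C'$ by $\Pi_1\otimes M$. Repeatedly conjugating $\Theta\otimes I$
gives the translations of all $r$ coordinates of $c$. Together with the
$e_{cc}\otimes I$, they generate all matrices on the first tensor factor.
Conjugating $I\otimes e_{ss}$ gives $I\otimes Me_{ss}M^{-1}$, whose second factor
has no zero entry. Together with the $I\otimes e_{ss}$, it generates all
matrices on the second factor. With the indicators of the $\sigma$, we obtain
$\Coef=E$.

\emph{A sensor pair.} Use Eq.~(\ref{eq:xi}) for each sensor, with $p=q$. Each
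sets its own $U_t$ equal to $\xi_t$, with the following exceptions. When
$\xi_t=0$, the first sensor reports $1$ with probability $\alpha_1(\sigma,s_1)$.
When $\xi_t=1$, the second reports $0$ with probability $\alpha_2(\sigma,s_2)$.
Each $\alpha_i$ takes distinct values in $(0,1)$. The first sensor moves its
hidden state by its matrix $M$ when $\xi_t=1$, and the second does so when
$\xi_t=0$.

Let $v_i$ correspond to the joint report $(i,i)$, which occurs only when
$\xi=i$. As before, these elements make the pair regular. The report $(1,0)$
corresponds to $C_0v_0+C_1v_1$. Here $C_0$ acts only on the first sensor's
indices and $C_1$ only on the second's, and each has the form of $C$ above, with
$\Theta^{\pm1}$. Repeat the preceding argument, conjugating by $v_1$ for the
first sensor and by $v_0$ for the second. This puts the full matrix algebra of
each sensor in $\Coef$, along with the indicators of the $\sigma$. Again
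$\Coef=E$.
\end{proof}

\section{Seeing Past a Known Instrument}

The output determines $\mu$ on the scalars in $A$. Ergodicity extends this to
all functions of words. For such functions $F$ and $h$, let
$(F*_jh)(xzx')=F(x)h(x')$, where the gap $z$ has length $j$. A $q\times q$
matrix $G$ acts on functions of words symbol by symbol:
$(Gh)(x)=\sum_{x'}h(x')\prod_tG_{x_tx'_t}$.

\begin{Lem}[Continuation]
\label{lem:continuation}
Let $\mu$ be the expectation of an ergodic system and $\mu'$ that of a
stationary one. Let $G$ have unit row sums. Suppose that $\mu(GF)\neq0$ and that
$\mu'(F*_jh)=\mu(GF*_jGh)$ for all $h$ and $j$. Then $\mu'(h)=\mu(Gh)$ for all
$h$.
\end{Lem}

\begin{proof}
Put $a=\mu(GF)$. Let $\bar F$ be the conditional expectation of $F$, under
$\mu'$, given the shift-invariant events. Averaging the hypothesis over $j$ and
using the ergodic theorem gives $\mu'(\bar Fh)=a\,\mu(Gh)$. The choices $h=1$
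and $h=F$ give $\mu'(\bar F)=a$ and $\mu'(\bar F^2)=a^2$. So $\bar F=a$ almost
surely, and we may divide by $a$.
\end{proof}

Call a scalar $F$ an \emph{anchor} for $(T,X)$ if $BFB\subseteq A$ and
$\mu(F)\neq0$. If $T$ has resolution length $N$ and $X$ is $(N+r)$-rich, an
anchor exists. Take $F=\ell_uf\rho_v$, with $f\in J$ a full scalar and with $u$
and $v$ supplied by richness.

\begin{theorem}[Seeing Past]
\label{thm:past}
Suppose that $(T,X)$ and $(T,X')$ explain the same process.
\begin{enumerate}
\item If $T$ has resolution length $N$, and $X$ is ergodic and $(N+r)$-rich,
then $X'$ and $X$ have the same law.
\item For almost every $T$ of any given type with $p\geq2q$, the same conclusion
holds for all stationary $X$ and $X'$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For an anchor $F$, each $F*_jh$ lies in $FB\subseteq A$. By
Eq.~(\ref{eq:lambda}), $\mu$ and $\mu'$ agree on it. Apply
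Lemma~\ref{lem:continuation} with $G=I$.

(2) Fix $c\in\YA^r$ and $n\geq mq^r$. Consider the matrix whose row $(s,x)$ is
the law of $Y_{0:n}$ given $Y_{-r:0}=c$, $S_0=s$, and $X_{-r:n}=x$. Its entries
are polynomials in $T$. If its rows are linearly independent, the output law
determines $\Prob(Y_{-r:0}=c,S_0=s,X_{-r:n}=x)$, and summing over $c$ and $s$
gives the law of $X_{-r:n}$. There are countably many pairs $(c,n)$, so it
suffices to find one instrument for which the rows are always independent.

Let the hidden state be frozen. Output $\xi_t$ of Eq.~(\ref{eq:xi}), together
with a bit $Z_t$ that equals $1$ with probability $\alpha(X_{t-r:t},S_t)$. This
uses $2q$ symbols. Rows with different sequences $\xi_{0:n}$ have disjoint
supports. For a given sequence there are $mq^r$ rows, indexed by
$(x_{-r:0},s)$, and $x_{t-r:t}$ is a bijective function of $x_{-r:0}$. So under
row $i$ the bits are independent, with means $\alpha_{i,t}$ that at each time
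$t$ differ from row to row. Given $i$, assign distinct times $t(j)$ to the rows
$j\neq i$. Then $\prod_{j\neq i}(Z_{t(j)}-\alpha_{j,t(j)})$ has nonzero
expectation under row $i$ and zero expectation under the others. The rows are
therefore independent.
\end{proof}

\section{Separating an Unknown Instrument}
\label{sec:separation}

\subsection{Uniqueness}

\begin{theorem}[Uniqueness]
\label{thm:unique}
Let $T$ have resolution length $N$, let $X$ be ergodic and $(5N+r)$-rich, and
let $(T,X)$ explain $Y$. Then every explanation $(T',X')$ of $Y$ of the same
type is equivalent to $(T,X)$.
\end{theorem}

\begin{proof}
Primes denote objects belonging to $(T',X')$. Both $A$ and $A'$ are subalgebras
of $B$. We construct an automorphism of $B$ that carries one instrument to the
other, and then identify it.

\emph{Step 1: Comparing the algebras.} By Lemma~\ref{lem:relations},
$T'[\omega]=0$ implies $T[\omega]=0$ in degrees $n\leq3N$. So
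$\theta(T'[\omega])=T[\omega]$ defines linear surjections $\theta:A'_n\to A_n$,
which respect products of total degree at most $3N$. In particular,
$\Delta'_N\leq\Delta_N$, and $N$ is a resolution length for $T'$. The kernel of
$\theta$ in degree $N$ has dimension $\Delta_N-\Delta_N'$. Hence $\theta(J')$
has codimension in $B_N$ at most:
\begin{align*}
D^2\Delta_N'+\Delta_N-\Delta_N'\leq D^2\Delta_N<q^N~.
\end{align*}
By Lemma~\ref{lem:cancel}(a), there is a $z\in J'$ such that $f=\theta(z)$ is a
full scalar.

\emph{Step 2: Extending $\theta$.} Let $b\in B_j$ with $j\leq N$. Both $zb$ and
$bz$ lie in $A'$. Applying $\theta$ to $(zb)z=z(bz)$ gives
$\theta(zb)f=f\theta(bz)$. By Lemma~\ref{lem:cancel}(c), there is a unique
$\psi(b)\in B_j$ with:
\begin{align*}
\theta(zb)=f\,\psi(b)\qquad\text{and}\qquad\theta(bz)=\psi(b)\,f~.
\end{align*}
The map $\psi$ is linear and agrees with $\theta$ on $A'_j$. If $bb'$ has degree
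at most $N$, then:
\begin{align*}
f\,\psi(bb')\,f=\theta(zbb'z)=\theta(zb)\,\theta(b'z)=f\,\psi(b)\psi(b')\,f~,
\end{align*}
and so $\psi(bb')=\psi(b)\psi(b')$.

Since $\psi(B_N)\supseteq A_N$, the kernel of $\psi$ on $B_N$ has dimension at
most $\Delta_N<q^{N-1}$. If $\psi$ annihilated a nonzero $b$ of degree $j\leq1$,
it would annihilate the $q^{N-j}$ independent elements $b\rho_u$ with
$|u|=N-j$. So $\psi$ is bijective on $E$ and on $B_1$.

\emph{Step 3: The form of $\psi$.} We use two standard facts. Automorphisms of a
full matrix algebra are conjugations. And a linear map of that algebra that
commutes with all left and right multiplications is a multiple of the identity.

If $r=0$, then $\psi(C)=P^{-1}CP$ on $E$. On $B_1=E\otimes\RR^{\XA}$ the map
$b\mapsto P\psi(b)P^{-1}$ commutes with left and right multiplication by $E$.
Therefore $\psi(b)=P^{-1}(Gb)P$ for an invertible $q\times q$ matrix $G$.

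If $r\geq1$, the minimal central idempotents of $E$ are the indicators
$1_\sigma$ of the words $\sigma\in\XA^r$. So $\psi(1_\sigma)=1_{\tau\sigma}$ for
a permutation $\tau$. Now, $1_\sigma B_11_{\sigma'}\neq0$ exactly when
$\sigma=x^-$ and $\sigma'=x^+$ for some $x\in\XA^{r+1}$. Thus $\tau$ is an
automorphism of the de Bruijn graph. Two vertices end in the same symbol exactly
when the paths of length $r-1$ leaving them reach the same set. So $\tau$ acts
on last symbols through a permutation of $\XA$. The symbol of $\sigma$ that is
$i$ places before the last is the last symbol of any vertex $i$ steps before
$\sigma$. So $\tau$ applies the same permutation in every place. After renaming
the input symbols of $(T',X')$, we may take $\tau$ to be the identity. The two
facts then give invertible matrices $P_\sigma$ and nonzero numbers $\gamma(x)$
with:
\begin{align*}
\psi(C)(\sigma)=P_\sigma^{-1}C(\sigma)P_\sigma~~\text{on } E~,\qquad
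\psi(b)(x)=\gamma(x)\,P_{x^-}^{-1}\,b(x)\,P_{x^+}~~\text{on } B_1~.
\end{align*}

In both cases these formulas extend to a graded automorphism $\Psi$ of $B$. One
applies $G$ to every symbol, or multiplies by $\gamma$ of every subword of
length $r+1$. Since $W_0$ and $W_1$ generate $W$, we have
$\Psi(T'[\omega])=T[\omega]$ in every degree. With Eq.~(\ref{eq:lambda}) this
gives:
\begin{align}
\Psi(A')=A\qquad\text{and}\qquad\lambda'=\lambda\circ\Psi~\text{ on } A'~.
\label{eq:transfer}
\end{align}

\emph{Step 4: Row sums.} Let $F$ be an anchor for $(T,X)$ and fix
$\sigma\in\XA^r$. (If $r=0$, then $\sigma$ is the empty word and $P_\sigma=P$.)
Since $X$ is ergodic and $\Prob(\sigma)>0$, the scalar $F_\sigma=F*_j1_\sigma$ is
an anchor for some $j$. Suppose that $P_\sigma\one$ is not a multiple of $\one$.
Choose a constant matrix $C$ with $C\one=0$ and $CP_\sigma\one=P_\sigma\one$,
and put $b=\Psi^{-1}(F_\sigma)\,C$. Then $\Psi(b)=F_\sigma\Psi(C)\in A$, so
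$b\in A'$. Since $C\one=0$, we have $\lambda'(b)=0$. Since $F_\sigma$ is
supported on words ending in $\sigma$, and
$P_\sigma^{-1}CP_\sigma\one=\one$, we have
$\lambda(\Psi(b))=\mu(F_\sigma)\neq0$. This contradicts
Eq.~(\ref{eq:transfer}).

So we may rescale to get $P_\sigma\one=\one$, which changes only $\gamma$. Let
$\bar T=\sum_wT[w]\in B_1$, summed over $w\in\YA^{r+1}$. All values of $\bar T$
and of $\bar T'$ are stochastic matrices. Applying $\Psi(\bar T')=\bar T$ to
$\one$ shows that $G$ has unit row sums if $r=0$, and that $\gamma=1$ if
$r\geq1$. Put $G=I$ in the latter case, and regard $P$ as an element of $E$.
Then in both cases $\Psi(b)=P^{-1}(Gb)P$.

Finally, $\Psi$ fixes each $T'[c]=e_{cc}\otimes I=T[c]$. So $P_\sigma$ is block
diagonal, with $m\times m$ blocks $P_{\sigma,c}$. The identity
$T[w]=\Psi(T'[w])$ in degree $1$ is now the asserted relation between the
instruments.

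\emph{Step 5: The systems.} Put $F'=G^{-1}F$. For all $h$ and $j$ we have
$\Psi(F'*_jh)=P^{-1}(F*_jGh)P\in A$. Equation~(\ref{eq:transfer}) and
$P_\sigma\one=\one$ give $\mu'(F'*_jh)=\mu(F*_jGh)$. By
Lemma~\ref{lem:continuation}, $\mu'(h)=\mu(Gh)$ for every $h$. This is the
asserted relation between the systems.
\end{proof}

\subsection{Minimality}

\begin{theorem}[Minimality]
\label{thm:minimal}
Let $T$ be resolving, of type $(q,p,m,r)$, let $X$ be rich, and let $(T,X)$
explain $Y$. Then every explanation of $Y$ has at least $q$ input symbols. Every
explanation with $q$ input symbols and window $r$ has at least $m$ hidden
states.
\end{theorem}

\begin{proof}
Consider an explanation of type $(q',p,m',r)$. Lemmas~\ref{lem:conductor}
and~\ref{lem:relations} give:
\begin{align*}
(1-o(1))\,m^2p^{2r}q^{n+r}=\dim A_n=\dim(W_n/\Rel_n)\leq\dim A'_n
\leq m'^2p^{2r}q'^{\,n+r}~.
\end{align*}
So $q'\geq q$, and $m'\geq m$ if $q'=q$. An instrument with another window can
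store that window in its hidden state. It can then be regarded as having window
$r$, with the same input alphabet.
\end{proof}

In words, the number of linearly independent output words grows exponentially.
The base is the size of the system's alphabet, and the prefactor gives the size
of the instrument's memory.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N$ from Theorem~\ref{thm:generic}, put $L=5N+r$, and apply
Theorems~\ref{thm:unique} and~\ref{thm:minimal}.
\end{proof}

\subsection{Inference from a Single Record}

Measure the distance between two assignments of word probabilities by
$\sum_n2^{-n}\max_{|w|=n}|\nu(w)-\nu'(w)|$.

\begin{Cor}[Consistency]
In the setting of Theorem~\ref{thm:unique}, suppose that $Y$ is ergodic, as it
is when $T$ is positive. Given the record $Y_{0:t}$, choose an instrument
$\widehat T_t$ of the true type, a system $\widehat X_t$, and a run whose output
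law is within $1/t$ of the least possible distance from the empirical word
frequencies. Almost surely, every limit point of
$(\widehat T_t,\widehat X_t)$, with the weak topology on systems, is equivalent
to $(T,X)$.
\end{Cor}

\begin{proof}
Equation~(\ref{eq:run}) is a family of identities among cylinder probabilities,
continuous in the instrument and in the law of the run. So the pairs of an
instrument and a run form a compact set, on which the output law is continuous.
The empirical frequencies converge to $\nu$ almost surely, and therefore so do
the fitted output laws. Every limit point thus explains $Y$.
\end{proof}

\section{Examples Revisited}

\subsection{The Rotor Erasure Channel}

This \eT\ has $m$ states arranged in a cycle. Its output is either a copy of the
input or an erasure. On input $0$ in state $s$ it erases with probability
$\alpha_s$, where the $\alpha_s\in(0,1)$ are distinct, and it stays in $s$. On
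input $1$ it erases with probability $1/2$, and it advances one step exactly
when it erases. Other inputs are copied and leave the state alone.

Let $v_i=T[i]$ for each input symbol $i$. These elements make the channel
regular. The erasure corresponds to $C_0v_0+C_1v_1$, where
$C_0=\diag(\alpha_s/(1-\alpha_s))$ and $C_1$ is the cyclic shift. These two
matrices generate $E$, so the channel is resolving. It also makes the length in
Theorem~\ref{thm:main} explicit.

\begin{Prop}[Polynomial Length]
For types with $r=0$ and $p>q\geq2$, Theorem~\ref{thm:main} holds with
$L=5\lceil qm^2\ln(qm^6)\rceil$.
\end{Prop}

\begin{proof}
As in Theorem~\ref{thm:generic}, it suffices to bound the resolution length of
the Rotor Erasure Channel. Here $D=m^2$. The algebra $E$ has a basis that starts
with $I$ and in which each later element is $C_0$ or $C_1$ times an earlier
one. By Eq.~(\ref{eq:gain}), $A_nC_iC$ lies in $A_nC$ plus a space of dimension
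at most $g_n$, for any $C\in E$. Since $B_n=A_nE$, adding the basis elements one
at a time gives $\Delta_n\leq Dg_n$. Hence
$\Delta_{n+1}=q\Delta_n-g_n\leq(q-1/D)\Delta_n$. As $\Delta_0<D$, we obtain
$D^2\Delta_N<D^3q^Ne^{-N/(qD)}$. This is at most $q^{N-1}$ once
$N\geq qD\ln(qD^3)$.
\end{proof}

\subsection{Two Binary Sensors}

The example channels of Ref.~\cite{Barn15} have binary input and binary output.
By Sec.~\ref{sec:limits}, the memory of one such channel cannot be told apart
from the memory of its input. Two generic ones, however, calibrate each other.

Let the spins of the Ising chain of Prop.~\ref{prop:rich} be read in order by
two independent binary sensors. Let each sensor's response depend generically on
the current spin, the previous spin, and its own previous reading. By
Theorem~\ref{thm:main}, the law of the paired readings determines both sensors
and the law of the spins, up to a global spin flip, among all explanations with
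binary input and Markov order one. The observer need not know that the system is
a Gibbs state.

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work: Identification}

The questions answered here are those of Ref.~\cite{Barn15}. Boyd et al.\
\cite{Boyd25} have since developed the composition and factorization of
transducers. They start from the joint law of the component processes, whereas
here the intermediate process is never seen. Identifiability results for \eMs,
such as Ref.~\cite{Wiec26}, concern the model of the observed process itself.

The identification of hidden Markov models \cite{Blac57,Petr69,Allm09,Gass16}
separates a finite Markov chain from memoryless noise. Three independent,
invertible, memoryless sensors identify one another and the distribution they
measure \cite{Krus77,Notz16}. Gassiat, Le Corff, and Leh\'ericy \cite{Gass22}
dispense with a model for the signal, when the noise is additive and has two
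independent components. Universal discrete denoising allows arbitrary sources.
It assumes a known channel \cite{Weis05,Zhan05}, or else treats an unknown
memoryless channel by minimax methods, precisely because that channel is not
identifiable \cite{Geme06}. Our matrix $G$ is this ambiguity.

The closest precedent is blind identification of linear multichannel filters
\cite{Moul95,Xu95}, with its extension to Volterra filters \cite{Gian97}. From
there we take the idea that surplus outputs impose source-independent relations,
which a sufficiently exciting input exposes. Those relations hold among signal
values. Ours hold among word probabilities, and the channel is an arbitrary
stochastic finite-state one. To our knowledge, the joint identification of such
a channel and an unmodeled source is new.

\subsection{Related Work: Embedding and Algebra}

Theorem~\ref{thm:past} parallels delay embedding \cite{Pack80,Take81}. The
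distributions on $\XA$ form a simplex of dimension $d=q-1$. An output simplex of
dimension $2d+1$ distinguishes all systems, and one of dimension $d+1$
distinguishes sufficiently rich ergodic ones. The same two numbers appear in
Takens' theorem and in its probabilistic version \cite{Bara20}. The proofs are
different, since our set of possible systems is infinite dimensional.

Step 2 of Theorem~\ref{thm:unique} adapts two known arguments. One is
Kharchenko's theorem that a noncommutative free algebra is its own symmetric
ring of quotients \cite{Khar78,Pass87}. The other is the proof that tensor
networks generating the same state differ by a change of basis, in which an
operator on a bond is realized from either side \cite{Moln18}. Regularity is a
linear analog of the bi-resolving property of sliding block codes
\cite{Lind95}. It also resembles the biunitarity condition of subfactor theory,
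where asymptotic invariants are likewise found in finite dimensions
\cite{Jone97}.

\subsection{Limitations and Open Problems}

Richness is a real restriction. It excludes forbidden words of length $L$, and a
process with an $n$-state presentation can be $L$-rich only if $n^2\geq q^L$.
The results separate a simple instrument from a complex system, and so they say
nothing about the blind separation of the Even Process, for example. The
corollary on inference gives neither a rate nor an efficient algorithm.

Genericity refers to all instruments of a type, or to all sensor pairs. We do
not claim it within every \eT\ topology. For a given topology, one resolving
choice of probabilities implies that generic choices are resolving, and
Theorem~\ref{thm:growth} tests any regular choice.

For known instruments, we do not know whether almost every instrument with
$q\leq p<2q$ distinguishes \emph{all} stationary inputs.

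\section{Conclusion}

An observed process can carry enough information to divide its own structure
between the system and the measuring device. For a generic finite-state
instrument with a spare output symbol, observing a rich ergodic system, the
linear relations among output words identify the instrument. The word
probabilities then identify the system. The resulting decomposition is minimal
and, among those of its type, unique up to the equivalences described above. For
generic channels of a given positive Markov order, the \eT\ of the device and
the \eM\ of the system are both properties of the record.

\appendix

\section{Instruments with Too Few Symbols}
\label{app:opaque}

The following is the linear form of the counting argument that produces
diamonds in symbolic dynamics \cite{Lind95}.

\begin{Prop}[Opacity]
If $p<q$, then for every instrument $T$ there are two different ergodic systems
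that, with $T$, explain the same process.
\end{Prop}

\begin{proof}
Store the window in the state, so that $r=0$. Choose $n$ with $q^n>m^2p^n$. Then
there is a nonzero $\kappa:\XA^n\to\RR$ with $\sum_x\kappa(x)T[w](x)=0$ for all
$w\in\YA^n$. Summing over $w$ and applying the result to $\one$ gives
$\sum_x\kappa(x)=0$. So the normalized positive and negative parts of $\kappa$
are distinct distributions $\kappa_+$ and $\kappa_-$, and
$\sum_x\kappa_\pm(x)T[w](x)$ is the same for both signs.

Let $X^\pm$ be a concatenation of independent blocks $10^{n+1}1x$, with $x$ drawn
from $\kappa_\pm$, shifted by a uniformly random phase. Both processes are
stationary and ergodic. They differ, since the word $10^{n+1}1$ occurs only at
the start of a block and is followed by a sample of $\kappa_\pm$. Given the
hidden state at the start of a block, the joint law of the block's output and
its final state is the same for both. Starting the states at block boundaries
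from a common stationary distribution gives two runs with the same output law.
\end{proof}

\end{document}
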